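# Tight Limits of Counter-Based Locally Private Heavy Hitter Detection in Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Counter-based summaries find frequent items using a table whose size does not depend on the item domain. The HG-LDP framework of Li et al. runs such a table on locally differentially private (LDP) reports after a non-private warm-up. Its analysis bounds the counting error of stored items, but not the time needed to discover an item that is not stored.

We determine this time. Let the domain have size $d$, let the hot items have frequency about $\alpha$ and be independent of the initial state, and put $\chi=(e^\epsilon-1)^2/e^\epsilon$. Consider any $\epsilon$-LDP protocol that stores $m$ identifiers and treats them as opaque labels. If the table is small relative to the domain, the protocol needs $\Omega(d/(m\chi\alpha^2))$ reports, whatever its randomizer, counters and eviction rule. We match this bound when $e^\epsilon\le d$, $\alpha\ge2/d$ and there are at least four slots per hot item. For one hot item, fixed $\epsilon$, $\alpha\to0$ and $m\log d=o(d)$, we find the exact limiting success probability. We also prove a lower bound of $\Omega(d/((S+m)\chi\alpha^2))$ for an arbitrary server with $S$ bits, provided its randomizers treat all but $m$ items symmetrically. Both lower bounds cover all four HG-LDP schemes. They do not cover protocols that hash identifiers with shared functions.

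## 1 Introduction

A server that tracks the Top-$k$ items of a stream often cannot afford a counter for every item, and its users may not wish to reveal their items. Each difficulty has a standard remedy.

For memory, Misra–Gries [2], Space-Saving [3] and HeavyGuardian [4] keep a small table of identifiers with counts. Misra–Gries retains every item of frequency at least $\alpha$ in $O(1/\alpha)$ slots, however large the domain is.

For privacy, each user can apply Generalized Randomized Response (GRR) or Optimized Unary Encoding (OUE) [5] before reporting.

Li et al. [1] combine the two remedies in HG-LDP. Their baseline BGR feeds GRR reports into HeavyGuardian. Their schemes DSR, BDR and CNR publish the table and adapt the randomizer to it, and for the last two the scale of the counting error no longer grows with $d$. As they note, these bounds do not address whether the stored items are the hot ones, and their experiments fill the table from unprotected data. This leaves two questions.

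*Question (1): How quickly can a table of this kind discover a new hot item?* Users see the table, so a well-chosen randomizer might steer good candidates into it.

*Question (2): Would a different data structure help?* One could keep the randomizers and replace the table by a sketch or any other small summary.

**Contribution.** We study streams with $k$ random hot items, each of extra probability $\alpha\le1/(4k)$, over a uniform background. Write
$$\chi=\frac{(e^\epsilon-1)^2}{e^\epsilon},\qquad \rho=1+\alpha(e^\epsilon-1).$$

- A counter-based protocol with $k\le m\le d/(16\rho)$ slots needs $\Omega(d/(m\chi\alpha^2))$ reports to reach expected precision $1/2$, even with unlimited counters (Theorem 3.1). The general LDP lower bound [6] is only logarithmic in $d$.
- A server with $S$ bits needs $\Omega(d/((S+m)\chi\alpha^2))$ reports if each randomizer is symmetric outside a list of $m$ items and $k,m\le d/10$ (Theorem 3.2). This holds for every $\epsilon$, and both randomizer and list may change adaptively.
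- The first bound is tight up to a constant when $m\ge4k$, $\alpha\ge2/d$, $e^\epsilon\le d$ and $\rho m\log_2m\le d/16$ (Corollary 4.2).
- For $k=1$, fixed $\epsilon$, $\alpha\to0$ and $m\log d=o(d)$, the best counter-based success probability after $n$ reports is $1-\exp(-nm\chi\alpha^2/(2d))+o(1)$ (Theorem 4.3).

In this range, shrinking the table by some factor therefore lengthens discovery by the same factor.

## 2 Preliminaries

### 2.1 Problem Statement

Let $\Omega$ be a domain of size $d$ and $U$ the uniform distribution on it. Throughout, $k\alpha\le1/4$.

In the *planted stream*, a hot set $K\subset\Omega$ of size $k$ is chosen uniformly. The items $X_1,\dots,X_n$ are then drawn independently from
$$(1-k\alpha)U+\alpha\sum_{v\in K}\delta_v .$$
The server answers with at most $k$ items, and its *precision* is $|\text{answer}\cap K|/k$.

The initial state $M_0$ is arbitrary but independent of $K$. This models a cold start, or a change of the hot set after a warm-up.

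### 2.2 Privacy Definitions

A randomizer $Q$ with a finite output alphabet is *$\epsilon$-LDP* if $Q(y|x)\le e^\epsilon Q(y|x')$ for all $x,x',y$.

At step $t$ of a protocol, the pair $(t,M_{t-1})$ determines an $\epsilon$-LDP randomizer $Q$. The user sends $Y_t\sim Q(\cdot|X_t)$. The new state $M_t$ is a randomized function of $(t,M_{t-1},Y_t)$. Report length and computation within a step are unrestricted.

### 2.3 LDP Mechanisms

**Definition 2.1.** A randomizer is *cold-symmetric with list $\mathcal L\subset\Omega$* if, for every permutation $\pi$ of $\Omega$ fixing $\mathcal L$ pointwise, some bijection $\tilde\pi$ of the outputs satisfies $Q(\tilde\pi y|\pi x)=Q(y|x)$ for all $x,y$.

OUE reports a random set. The set contains the user's item with probability $1/2$ and each other item with probability $q=1/(e^\epsilon+1)$, all independently.

GRR and OUE are cold-symmetric with an empty list. The randomizers of DSR, BDR and CNR are cold-symmetric with the heavy part of the table as their list.

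### 2.4 Space-Saving Data Structures

**Definition 2.2.** A protocol is *counter-based with $m$ slots* if the following hold.

1. Its state is a tuple $T$ of at most $m$ distinct identifiers, together with auxiliary data from any countable set.
2. Its answer is a subset of $T$.
3. Relabelling does not change its behaviour. If a permutation $\pi$ acts on $T$ and leaves the auxiliary data unchanged, then
$$\Pr[M_t=\pi s'\mid M_{t-1}=\pi s,\ X_t=\pi x]=\Pr[M_t=s'\mid M_{t-1}=s,\ X_t=x].$$

The auxiliary data can hold any number of counters of any precision. The four schemes of [1] use a single bucket and are counter-based when ties are broken by position or at random. For CNR, $m$ includes the slots of the light part.

## 3 Lower Bounds for Heavy Hitter Discovery

### 3.1 Overview

Without privacy, one occurrence of a hot item tells the server its name. Under LDP, one report multiplies the posterior probability of a candidate by at most $\rho$. Evidence must therefore accumulate over many reports, and a small memory can accumulate it for only a few candidates at a time.

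### 3.2 Counter-Based Protocols

**Theorem 3.1.** *Let $m+k\le d/2$. On the planted stream, every $\epsilon$-LDP counter-based protocol with $m$ slots satisfies*
$$\mathbb E[\mathrm{Precision}]\le\frac md\left(4\rho+288\,n\chi\alpha^2\right).$$
*If also $m\le d/(16\rho)$, then expected precision $1/2$ requires $n\ge d/(1152\,m\chi\alpha^2)$.*

*Proof idea.* By symmetry, each unstored item has posterior probability $O(1/d)$. We apply to each posterior a convex function that vanishes up to the level an unstored item can reach in one step. Only the $m$ stored items can increase the sum, and each does so by $O(\chi\alpha^2/d)$ per step. Appendix A.2 gives the full proof.

### 3.3 Arbitrary Servers with Cold-Symmetric Reports

**Theorem 3.2.** *Let $k,m\le d/10$. Suppose that an $\epsilon$-LDP protocol has at most $2^S$ states at each step and uses only cold-symmetric randomizers with lists of size at most $m$. On the planted stream,*
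$$\mathbb E[\mathrm{Precision}]\le\frac{2k}d+C\sqrt{\frac{\chi\left(n\alpha^2(S+m)+\alpha S\right)}d}$$
*for an absolute constant $C$. Moreover, expected precision $1/2$ requires*
$$n(S+m)=\Omega\!\left(\frac d{\chi\alpha^2}\right).$$

The server may also read a random string at no memory cost, provided the hypothesis holds for every value of the string. Sketches that the server builds from the reports are therefore covered.

*Proof idea.* The likelihoods that a report assigns to unlisted items are exchangeable. An entropy inequality for random permutations then shows that each retained bit carries only $O(\chi)$ evidence, summed over all these items. We follow this evidence through the stream with the method of [11, 13].

Listed items need separate treatment, because a true hot item may be listed far more often than a typical item. We charge this excess to the server's memory as well. Appendix A.3 gives the full proof.

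## 4 Optimal Counter-Based Designs

### 4.1 NTR (Nominate-and-Test Rounds)

**Algorithms.** Every user runs OUE. For a sufficiently large constant $C_0$, set
$$\Delta=\alpha\left(\tfrac12-q\right),\quad \tau=\left\lceil C_0\frac{q+\Delta}{\Delta^2}\right\rceil,\quad j=\left\lfloor\frac m4\right\rfloor,\quad w=\lceil dq\rceil+2,\quad s=\min\{j,w\}.$$
The server starts with an empty table and alternates two rounds, each of $\tau$ reports.

- *Nominate.* If at least $j$ slots are free, use the first $J=\min\{\tau,\lfloor j/s\rfloor\}$ reports. From each, pick $s$ members uniformly, or all members if there are fewer. Store those not already present.
- *Test.* For each stored item, count the reports that contain it. At the end of the round, evict the item if its rate over all test rounds since its admission is below $q+3\Delta/4$.

After $R$ such phases, with $R$ specified in Appendix A.4, the server runs $\lceil\log_{200}m\rceil+1$ further test rounds. It answers with the survivors, keeping at most $k$.

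**Theoretical Analysis.** NTR does not need a uniform background.

**Theorem 4.1.** *Let $m\ge4k$ and $e^\epsilon\le d$. Suppose the items are i.i.d., $k$ items have probability at least $\alpha$, and all others have probability at most $\alpha/2$. Then NTR is $\epsilon$-LDP, is counter-based with $m$ slots, and has expected precision at least $0.9$ after*
$$n=O\!\left(\frac d{m\chi\alpha^2}+\Big(\frac1{\chi\alpha^2}+\frac1\alpha\Big)\log m\right)$$
*reports.*

The proof is in Appendix A.4.

**Corollary 4.2.** *Suppose $m\ge4k$, $\alpha\ge2/d$, $e^\epsilon\le d$ and $\rho m\log_2m\le d/16$. The least $n$ at which a counter-based protocol reaches expected precision $1/2$ on the planted stream is $\Theta(d/(m\chi\alpha^2))$.*

*Proof.* Cold items have probability at most $1/d\le\alpha/2$, so Theorem 4.1 applies. Its first term dominates because $1+\alpha\chi\le\rho$. Theorem 3.1 gives the lower bound. ∎

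NTR uses an empty list and $O(m\log(dn))$ bits. In this range, the dependence on $S$ in Theorem 3.2 is thus optimal up to a factor $O(\log(dn))$.

### 4.2 WTT (Whole-Table Testing)

For a single hot item, testing the whole table at once attains the optimal constant.

**Algorithms.** A *trial* fills the table with $m$ uniformly random items. Each user reports only whether their item is in the table, using binary randomized response. This is the mechanism $\mathcal M_{judge}$ of [1] with the entire privacy budget.

The server tracks the log-likelihood ratio for the hypothesis that the hot item is in the table. If the ratio falls to $-\eta$, for a small constant $\eta$, it starts a new trial. If the ratio reaches $2\ln(d/m)$, it accepts the table and finds the hot item within it by OUE.

**Theoretical Analysis.**

**Theorem 4.3.** *Let $k=1$ and fix $\epsilon>0$. Suppose that*
$$\alpha\to0,\qquad \frac{m\ln d}d\to0,\qquad \frac{nm\chi\alpha^2}{2d}\to\lambda\in(0,\infty).$$
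*On the planted stream, the supremum of the success probability over $\epsilon$-LDP counter-based protocols with $m$ slots converges to $1-e^{-\lambda}$.*

The cases $\lambda=0$ and $\lambda=\infty$ follow by monotonicity in $n$. The proof is in Appendix A.5.

## 5 Discussion

### 5.1 The Warm-up Stage

**Scale of the bound.** The largest dataset in [1] has $d\approx5.26\times10^6$ and about $3\times10^8$ records. Take $m=20$, $\epsilon=1$ and a hypothetical new item of frequency $1\%$. Then $2d/(m\chi\alpha^2)\approx4.8\times10^9$, and the formula of Theorem 4.3 gives a success probability of about $6\%$. This evaluates a limit formula and is not a finite-size guarantee. It is consistent with the experiments in [1], whose warm-up data are correlated with the hot set.

**BDR and CNR do not attain the bound.** Randomization gives every stored item a steady supply of spurious reports. Under exponential decay, this eventually stops all evictions.

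**Proposition 5.1.** *Fix $k$, the budgets $\epsilon_1,\epsilon_2$ and the decay base $b>1$. Run BDR or CNR as in the pseudocode of [1], starting from a full heavy part. Let $v$ be an item that is not initially stored. The probability that $v$ ever enters the heavy part tends to $0$ as $d\to\infty$, uniformly over all infinite streams.*

This includes the stream consisting only of $v$. The proof is in Appendix A.6. The proposition concerns raw counts, and we do not claim it for the partially debiased implementation described in the appendix of [1]. Theorem 3.1 covers both versions.

### 5.2 Scope

Some restriction on the protocol is necessary. Suppose $k=1$, $\epsilon\le1$ and $d$ is a power of two, and let each user privately report one designated bit of their identifier. Majority votes then recover the hot item from $O(\log d\,\log\log d/(\alpha\epsilon)^2)$ reports, using $\log_2d$ counters. This protocol relies on how identifiers are written, so it lies outside both of our classes.

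Hadamard Response and local hashing with short seeds are not cold-symmetric in general. Theorem 3.2 makes no claim about them.

## 6 Related Work

**Private Heavy Hitters.** Bassily and Smith [6] prove the general LDP lower bound. The hashing protocols of [7, 8] attain a logarithmic dependence on $d$. Lebeda and Tětek [22] privatize Misra–Gries in the central model, where the table sees raw items. Space lower bounds for central privacy appear in [20, 21].

**Memory-Bounded Detection.** Demaine et al. [18] study non-private algorithms with a limited number of counters. Two families of results are closest to Theorem 3.2.

- The hide-and-seek bounds of Shamir [9] and Braverman et al. [10] concern one biased coordinate of a fixed product distribution. This is essentially non-adaptive OUE with $\epsilon=O(1)$.
- The needle bounds of Lovett and Zhang [12] and Braverman et al. [13] concern raw items, which corresponds to $e^\epsilon\approx d$.

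Theorem 3.2 covers the whole range between these cases, for all cold-symmetric randomizers and with adaptive lists. We take the information measure from [11] and the idea of cutting the stream at planted positions from [12, 13]. Lemma A.3 is a weak form of the Hellinger subadditivity due to Jayram [14].

Garg et al. [19] give memory bounds for noisy parity, the problem that Hadamard Response produces.

**Sequential Search.** Searching for a rare biased source by restarting a likelihood-ratio test is classical [16, 17], and WTT applies this idea to whole tables. Those works fix the observation channel and examine one source at a time. Our converse allows any adaptive LDP channel, joint measurements of all slots, and admissions that depend on the reports.

## 7 Conclusion

In the range of Corollary 4.2, a counter-based LDP protocol needs $\Theta(d/(m\chi\alpha^2))$ reports to discover new hot items. Replacing the table by another small summary does not remove the linear dependence on $d$ while the randomizers remain cold-symmetric. Substantially faster discovery with small memory requires prior information about the hot set, or a randomizer that distinguishes among cold items.

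## A Appendices

### A.1 Notation and Elementary Facts

Information is measured in nats. We write $D$ for Kullback–Leibler divergence and $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ for squared Hellinger distance. The distance $H$ is a metric, contracts under channels, and satisfies
$$H^2\le\sum|P-P'|,\qquad H^2\le D,\qquad P(E)\le2P'(E)+2H^2(P,P').$$
We also use
$$x-\ln(1+x)\le\min\{x^2,|x|\}\qquad(x\ge-\tfrac12).\tag{1}$$

Let $Q_\mu$ be the law of the report when the item has law $\mu$, and write $Q_v=Q_{\delta_v}$. Under $Q_\nu$, the ratio $Q_\mu/Q_\nu$ has mean $1$ and lies in $[e^{-\epsilon},e^\epsilon]$. Its variance therefore satisfies
$$\sum_y\frac{(Q_\mu-Q_\nu)^2}{Q_\nu}\le(e^\epsilon-1)(1-e^{-\epsilon})=\chi.\tag{2}$$

### A.2 Proof of Theorem 3.1

Let $V$ be a uniform member of $K$, let $K'=K\setminus\{V\}$, and let $T_t$ be the table in state $M_t$. The expected precision is at most $\Pr[V\in T_n]$. Define
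$$p_t(v)=\Pr[V=v\mid K',M_t],\qquad \theta=\frac\rho{d-m-k+1}.$$

Call a start *admissible* if the law of $(V,K',M_0)$ is invariant under permutations and $p_0(v)\le\theta$ for all $v$. By Definition 2.2, applying a uniform permutation to $M_0$ does not change the expected precision. We may therefore assume an admissible start.

Invariance then holds at every time. All items outside $T_t\cup K'$ have the same posterior, so
$$p_t(v)\le\theta/\rho\qquad(v\notin T_t).\tag{3}$$

Given $K'$ and $V=v$, the next item has law $(1-\alpha)B+\alpha\delta_v$, where $B$ depends only on $K'$. Given $(K',M_t)$, set
$$P_v=(1-\alpha)Q_B+\alpha Q_v,\qquad \bar P=(1-\alpha)Q_B+\alpha Q_{p_t}.$$
The next report has law $\bar P$ and changes the posterior to $p_t(v)L_v$, where $L_v=P_v/\bar P$. Since $\bar P(y)\ge\min_xQ(y|x)$, privacy gives $L_v\le\rho$.

**Lemma A.1.** *Let $g$ be concave and nondecreasing, with $g(x)=x$ on $[0,\theta]$. From an admissible start,*
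$$\Pr[V\in T_n]\le m\,g(1)+\sum_{t=0}^{n-1}\mathbb E\sum_{v\in T_t}\big[g(p_t(v))-g(p_t(v)L_v)\big].$$

*Proof.* The function $f(x)=x-g(x)$ is convex, nonnegative and zero on $[0,\theta]$. Let $\Phi_t=\mathbb E\sum_vf(p_t(v))$, so that $\Phi_0=0$.

Since $p_{t+1}(v)=\mathbb E[p_t(v)L_v\mid K',M_{t+1}]$, Jensen's inequality gives
$$\Phi_{t+1}-\Phi_t\le\mathbb E\sum_v\big[f(p_t(v)L_v)-f(p_t(v))\big].$$
By (3), both terms vanish for $v\notin T_t$. For $v\in T_t$, the linear parts cancel because $L_v$ has conditional mean $1$. Finally,
$$\Pr[V\in T_n]=\mathbb E\sum_{v\in T_n}p_n(v)\le\Phi_n+m\,g(1).\qquad∎$$

Take $g(x)=2\theta-\theta^2/x$ for $x\ge\theta$. Then $g\le2\theta$, $xg'(x)\le\theta$, and $g(x)-2\theta\ln x$ is convex. We claim that
$$G:=g(p)+g'(p)\,p\,(L-1)-g(pL)\le24\,\theta(\sqrt L-1)^2.$$
There are three cases, and the stated bound implies the claim in each.

- If $L<1/2$, then $G\le2\theta$.
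- If $1/2\le L\le2$, then $G\le2\theta(L-1-\ln L)\le2\theta(L-1)^2$.
- If $L>2$, then $G\le\theta(L-1)$.

Each summand in Lemma A.1 thus has conditional mean at most $24\theta H^2(\bar P,P_v)$.

Both $\bar P$ and $P_v$ dominate $(1-\alpha)Q_B$. By (2),
$$H^2(\bar P,P_v)\le\frac{\alpha^2}{4(1-\alpha)}\sum_y\frac{(Q_v-Q_{p_t})^2}{Q_B}\le2\alpha^2\chi .$$
Also $H^2(\bar P,P_v)\le2\alpha$. Put $\kappa=\min\{2\alpha,\,2\alpha^2\chi\}$.

If $e^\epsilon\ge2$, then $e^\epsilon-1\le2\chi$. Otherwise $\rho\le2$. In both cases $\rho\kappa\le6\alpha^2\chi$. Since $\theta\le2\rho/d$,
$$\Pr[V\in T_n]\le m\theta(2+24n\kappa)\le\frac md\left(4\rho+288n\chi\alpha^2\right).\tag{4}$$
This holds from every admissible start, and it proves the theorem. ∎

### A.3 Proof of Theorem 3.2

**Reduction to one hot item.** Fix the random string and $K'$. Also fix the times and values of the draws from the components $\alpha\delta_u$ with $u\in K'$. These steps do not depend on $V$, so they can be absorbed into the initial state and the server's updates.

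At the remaining steps, of which there are at most $n$, the item has law $(1-\alpha')U+\alpha'\delta_V$, where
$$\alpha'=\frac\alpha{1-(k-1)\alpha}\le\min\left\{\frac14,\frac{4\alpha}3\right\}.$$
Until the last step of the proof, we write $\alpha$ for $\alpha'$ and $n$ for the number of remaining steps.

Let $\mathbb P_v$ be this process with hot item $v$. Let $\mathbb P_0$ be the *null* process, in which every item is uniform. Write $\mathrm{TV}_v$ for the total variation distance between their final states. The answer has at most $k$ items, so
$$\Pr[V\in\text{answer}]\le\frac2d\Big(k+\sum_{v\in\Omega}\mathrm{TV}_v\Big).\tag{5}$$

**One report.** Fix a randomizer with list $\mathcal L$, and let $\mathcal C=\Omega\setminus\mathcal L$. For $Y\sim Q_U$, put $Z_x=Q(Y|x)/Q_U(Y)$. Let $\bar Z$ be the average of $Z_x$ over $\mathcal C$. Since $\sum_xZ_x=d$, we have $\bar Z\le2$.

Split $Z_v-1=\zeta_v+\xi_v$, where
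$$(\zeta_v,\xi_v)=\begin{cases}(Z_v-\bar Z,\ \bar Z-1)&\text{if }v\in\mathcal C,\\(0,\ Z_v-1)&\text{if }v\in\mathcal L.\end{cases}$$
Both parts have mean zero, with $\zeta_v\ge-2$ and $\xi_v\ge-1$.

**Lemma A.2.** *Let $W$ be the output of any channel applied to $Y$. Let $h_v$ be the squared Hellinger distance between the laws of $W$ under $Q_U$ and under $(1+\zeta_v/4)Q_U$. Then $\sum_vh_v\le\chi\,I(Y;W)$.*

*Proof.* For listed $v$, we have $h_v=0$.

Let $\Theta$ consist of $(Z_x)_{x\in\mathcal L}$ and the multiset $\{Z_x:x\in\mathcal C\}$. By cold symmetry, given $\Theta$ the vector $Z_{\mathcal C}$ is a uniform arrangement of this multiset.

Fix $(\Theta,W)$. Let $\mu$ be the empirical law of the multiset. Let $\nu$ be the conditional law of $Z_{\mathcal C}$, with marginals $\nu_v$. Put
$$x_v=\mathbb E[\zeta_v\mid\Theta,W]=\sum_z\big(\nu_v(z)-\mu(z)\big)z.$$

Let $a=\min_xZ_x\le1$. Every value $z$ lies in $[a,e^\epsilon a]$, so $(z-a)^2\le\chi z$. Replacing $z$ by $z-a$ in the last sum and applying Cauchy–Schwarz,
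$$x_v^2\le H^2(\nu_v,\mu)\cdot2\sum_z\big(\nu_v(z)+\mu(z)\big)(z-a)^2\le2\chi\,D(\nu_v\|\mu)\,(2\bar Z+x_v).$$
Since $\bar Z\le2$, it follows that
$$\left(\sqrt{1+x_v/4}-1\right)^2\le\frac{x_v^2}{32+4x_v}\le\frac\chi2D(\nu_v\|\mu).\tag{6}$$
By data processing, $h_v$ is at most the mean of the left side of (6).

We now use the inequality of Carlen, Lieb and Loss [15]. For a uniform permutation $\sigma$ of $[N]$ and nonnegative functions $f_1,\dots,f_N$ on $[N]$,
$$\mathbb E\prod_if_i(\sigma(i))\le\prod_i\Big(\frac1N\sum_\ell f_i(\ell)^2\Big)^{1/2}.$$
Apply it to $f_v=\sqrt{\nu_v/\mu}$, evaluated on the entries of the multiset. The right side equals $1$. The variational formula for divergence then gives
$$\tfrac12\sum_{v\in\mathcal C}D(\nu_v\|\mu)\le D(\nu\,\|\,\text{uniform arrangement}).$$
The right side has mean $I(Z_{\mathcal C};W\mid\Theta)\le I(Y;W)$. Summing (6) proves the lemma. ∎

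**Information held in memory.** For $s\le t$, consider two ways of moving from $M_{s-1}$ to $M_t$. The first is null. The second gives the report at step $s$ the density $1+\zeta_v/4$ and is null afterwards. Let $h_v(s,t)$ be their squared Hellinger distance, averaged over the null law of $M_{s-1}$.

Write $\mathrm{Ent}$ for entropy under $\mathbb P_0$. The Markov property gives
$$I(Y_s;M_t\mid M_{s-1})\le\mathrm{Ent}(M_t\mid M_{s-1})-\mathrm{Ent}(M_t\mid M_s).$$
The right side telescopes in $s$. By Lemma A.2,
$$\sum_{s\le t}\sum_vh_v(s,t)\le\chi S\qquad\text{for every }t.\tag{7}$$

**Lemma A.3.** *Consider two finite Markov chains with the same initial law. Let $\delta$ be the expectation, under the first chain, of the sum of the squared Hellinger distances between their transitions. Then their total variation distance is at most $7\sqrt\delta$.*

*Proof.* Work under the first chain, and let $W_i^2$ be the likelihood ratio of transition $i$. Put $A=\sum(W_i-1)$ and $A'=\sum(W_i-1)^2$. Then $\mathbb EA'\le\delta$.

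The conditional mean of $W_i-1$ is minus half the squared Hellinger distance of that transition. The martingale part of $A$ has variance at most $\delta$. Hence $\mathbb E|A|\le\delta/2+\sqrt\delta$.

Next,
$$\Big(1-\prod W_i^2\Big)_+\le2|A|+4A'.$$
If some $W_i<1/2$, this holds because $4A'\ge1$. Otherwise it follows from (1) and $1-e^x\le-x$.

The mean of the left side is the total variation distance. It is therefore at most $\min\{1,\,2\sqrt\delta+5\delta\}\le7\sqrt\delta$. ∎

**Cutting the stream.** Under $\mathbb P_v$, a report has density $1+\alpha\zeta_v+\alpha\xi_v$ relative to $Q_U$. We realize this by flagging each step independently with probability $4\alpha$. A flagged step uses density $1+\zeta_v/4+\alpha\xi_v$, and an unflagged step uses $1+\alpha\xi_v$.

Condition on the flags, and cut the stream immediately before each flagged step. For a resulting segment $[s,t]$, define three kernels from $M_{s-1}$ to $M_t$:

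- $\Gamma_0$ is null.
- $\Gamma_1$ keeps the term $\zeta_v/4$ if $s$ is flagged, and omits every term $\alpha\xi_v$.
- $\Gamma_2$ keeps all terms.

Then
$$H^2(\Gamma_0,\Gamma_2)\le2H^2(\Gamma_0,\Gamma_1)+2D(\Gamma_1\|\Gamma_2).$$
We average each term over the null law of $M_{s-1}$ and over the flags, and we sum over segments and over $v$.

*The Hellinger term.* An interval $[s,t]$ is a segment with a flagged start with probability at most $16\alpha^2$ if $t<n$, and at most $4\alpha$ if $t=n$. By (7), the total of $H^2(\Gamma_0,\Gamma_1)$ is at most
$$(16n\alpha^2+4\alpha)\chi S.\tag{8}$$

*The divergence term.* We use the chain rule along the segment. At each step, $\Gamma_1$ uses a density $\omega\ge1/2$ and $\Gamma_2$ uses $\omega+\alpha\xi_v$. By (1), the step contributes at most
$$\min\{2\alpha^2\mathbb E\xi_v^2,\ \alpha\mathbb E|\xi_v|\}.$$

If $v$ is listed, (2) bounds this by $\kappa=\min\{2\alpha^2\chi,\,2\alpha\}$.

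If $v$ is unlisted, then $\xi_v=-|\mathcal C|^{-1}\sum_{x\in\mathcal L}(Z_x-1)$. By (2), $\mathbb E\xi_v^2\le\chi m^2/|\mathcal C|^2\le2\chi m/d$. The step then contributes at most $4\alpha^2\chi m/d$.

It remains to bound how often $v$ is listed under $\Gamma_1$. The list $\mathcal L_u$ at step $u$ is determined by $M_{u-1}$. If $s$ is flagged and $u>s$, then
$$\Pr\nolimits_{\Gamma_1}[v\in\mathcal L_u]\le2\,\mathbb P_0[v\in\mathcal L_u]+2h_v(s,u-1).$$
In all other cases the probability equals its null value.

We have $\sum_v\mathbb P_0[v\in\mathcal L_u]\le m$, and $s$ is flagged with probability $4\alpha$. Using (7) again, the total of $D(\Gamma_1\|\Gamma_2)$ is at most
$$4n\alpha^2\chi m+2\kappa nm+2\kappa\cdot4\alpha\cdot n\chi S\le n\alpha^2\chi(8m+16S).\tag{9}$$

**Conclusion.** Apply Lemma A.3 to the states at the ends of the segments, and average using concavity of the square root. By (8) and (9),
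$$\frac1d\sum_v\mathrm{TV}_v\le7\sqrt{\frac{\chi\left(64n\alpha^2S+16n\alpha^2m+8\alpha S\right)}d}.$$
Return now to the original $\alpha$ and $n$. Together with (5) and $\alpha'\le4\alpha/3$, this proves the first assertion.

If $n\alpha<1/10$, then $\mathrm{TV}_v\le n\alpha'\le2/15$, and (5) gives precision below $1/2$. Precision $1/2$ therefore forces $\alpha S\le10n\alpha^2S$, and the second assertion follows from the first. ∎

### A.4 Proof of Theorem 4.1

Privacy is that of OUE. The server uses identifiers only for membership tests and uniform choices, so it is counter-based.

**Tests.** A report contains a given hot item with probability at least $q+\Delta$, and a given cold item with probability at most $q+\Delta/2$. Choose $C_0$ large. By the Chernoff bound, an item's rate over $i$ test rounds then lies on the wrong side of the threshold with probability at most $200^{-i}$. This has three consequences.

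1. After its first admission, a hot item is ever evicted with probability at most $1/199$.
2. At the start of any phase, the expected number of stored cold items is at most $m\sum_{i\ge1}200^{-i}=m/199$.
3. With probability at least $0.99$, no cold item survives the final test rounds.

Call a phase *good* if it starts with at most $m/2$ cold items stored. Since $k\le m/4$, a good phase has at least $j$ free slots. Two applications of Markov's inequality show that at least half of the $R$ phases are good, except with probability $4/199$.

**Nominations.** Fix a hot item $v$. Given that a report $Y$ contains $v$, its expected size is at most $w$. Since $\min\{1,s/|Y|\}\ge s/(s+|Y|)$, Jensen's inequality shows that $v$ is picked from one report with probability at least $(q+\Delta)s/(2w)$.

Also $Js/w\ge\min\{\tau,\,j/(2w)\}$. Given the past, a good phase therefore picks $v$ with probability at least
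$$a=1-\exp\!\Big(-\tfrac12(q+\Delta)\min\{\tau,\,j/(2w)\}\Big).$$

Take $R=\lceil10/a\rceil$. The probability that at least $R/2$ phases are good and none of them picks $v$ is at most $e^{-5}$. Adding the failure probabilities, $v$ is in the answer with probability greater than $0.9$.

**Length.** We have $\tau(q+\Delta)\ge1$. Since $e^\epsilon\le d$, we also have $dq\ge1/2$, and so $w\le7dq$. Hence
$$R=O\Big(1+\frac{dq}{m(q+\Delta)}\Big),\qquad n=O\Big(\tau\log m+\frac{dq}{m\Delta^2}\Big).$$
Finally, $q/\Delta^2\le8/(\chi\alpha^2)$ and $\tau=O(1/(\chi\alpha^2)+1/\alpha)$. ∎

### A.5 Proof of Theorem 4.3

Implied constants in this proof may depend on $\epsilon$ and $\lambda$.

**Converse.** Fix an integer $r$ and split the stream into $r$ epochs of nearly equal length. Consider one epoch, and condition on $V$ having been outside the table at the end of every earlier epoch. This event is invariant under permutations, so the epoch has an admissible start. By (4), throughout the epoch
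$$\mathbb E\,p_t(T_t)=\Pr[V\in T_t]=O(1/r)+o(1).\tag{10}$$

Apply Lemma A.1 with $g(x)=\theta(1+\ln(x/\theta))$ for $x\ge\theta$. Here $\theta=(1+o(1))/d$, so $m\,g(1)=o(1)$. Since $g(x)-\theta\ln x$ is convex, each summand has conditional mean at most $\theta D(\bar P\|P_v)$.

Both $\bar P$ and $P_v$ equal $(1+O(\alpha))Q_U$ pointwise. Therefore
$$D(\bar P\|P_v)=(1+O(\alpha))\frac{\alpha^2}2\sum_y\frac{(Q_v-Q_{p_t})^2}{Q_U}.$$

Since $p_t$ is constant outside $T_t$, its total variation distance from $U$ is at most $p_t(T_t)+m/d$. Privacy then gives
$$|Q_{p_t}-Q_U|\le(e^\epsilon-1)\big(p_t(T_t)+m/d\big)\,Q_U .$$
By (2) and the triangle inequality, the sum over $y$ is at most $\chi+O(p_t(T_t)+m/d)$.

Combining this with (10), the epoch ends with $V$ in the table with probability at most $\lambda/r+O(1/r^2)+o(1)$. The protocol thus fails with probability at least
$$\big(1-\lambda/r-O(1/r^2)\big)^r-o(1).$$
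Letting $r\to\infty$ bounds the limiting success probability by $1-e^{-\lambda}$.

**Achievability.** Call a trial *true* if its table contains $V$, and *false* otherwise. A user reports "in the table" with probability
$$a_0=q+(1-2q)(1-\alpha)\frac md\quad\text{(false trial)},\qquad a_1=a_0+(1-2q)\alpha\quad\text{(true trial)}.$$
Since $(1-2q)^2/(q(1-q))=\chi$, both divergences between these Bernoulli laws equal $(1+o(1))\chi\alpha^2/2$. Each report changes the log-likelihood ratio by $O(\alpha)$.

The likelihood-ratio martingales and Wald's identity give the following bounds.

- A false trial is accepted with probability at most $(m/d)^2$. Its mean length is at most $(2\eta+o(1))/(\chi\alpha^2)$.
- A true trial is accepted with probability at least $1-e^{-\eta}$. Its mean length is $O(\alpha^{-2}\ln d)$.

Apply Markov's inequality to the square root of the likelihood ratio. A false trial then lasts more than $t$ steps with probability at most $e^{\eta/2-\Omega(\alpha^2t)}$, so its length has variance $O(\alpha^{-4})$.

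Fix $\eta$ and $\lambda'<\lambda$, and consider $N=\lfloor\lambda'd/(m\eta)\rfloor$ independent trials. With probability $1-o(1)$, all of the following hold.

1. No false trial is accepted, by a union bound.
2. The false trials use at most $(\lambda'/\lambda+o(1))n$ reports, by Chebyshev's inequality.
3. The true trials use $o(n)$ reports, by Markov's inequality.

Within an accepted true table, $O(\alpha^{-2}\ln d)=o(n)$ OUE reports identify $V$ with probability $1-o(1)$, by Hoeffding's inequality.

Some true trial is accepted with probability at least
$$1-\Big(1-\frac md(1-e^{-\eta})\Big)^N\longrightarrow1-\exp\!\Big(-\lambda'\,\frac{1-e^{-\eta}}\eta\Big).$$
Letting $\eta\to0$ and $\lambda'\to\lambda$ completes the proof. ∎

### A.6 Proof of Proposition 5.1

In both schemes, a report of an item in the heavy part increments its count. Any other report decrements the smallest count $c$ with probability $b^{-c}$. A replacement requires such a decrement.

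A user who holds the item in a given slot reports it with probability at least $1/(2k)$. By privacy, every user reports that item with probability at least $\gamma=e^{-\epsilon}/(2k)$.

Suppose that at some moment all counts are at least $\ell$. By the Azuma–Hoeffding inequality, a given slot receives fewer than $(\gamma t-\ell)/2$ of the next $t$ reports with probability at most $e^{-\gamma\ell-\gamma^2t/2}$. If this happens for no slot and no decrement has occurred, every count is at least $(\ell+\gamma t)/2$. The probability of any later decrement is therefore at most
$$\sum_{t\ge0}\Big(k\,e^{-\gamma\ell-\gamma^2t/2}+b^{-(\ell+\gamma t)/2}\Big).$$
Given $\eta>0$, choose $\ell$ so that this sum is at most $\eta$.

Whatever the past, a block of $k\ell$ reports raises all counts to at least $\ell$ with probability at least $\gamma^{k\ell}$. Hence there is a time $t_0$, independent of $d$ and of the stream, by which this has happened with probability at least $1-\eta$.

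The item $v$ must be reported before it can enter the heavy part. While it is outside, each report equals $v$ with probability at most $e^\epsilon/(d-k)$. Thus
$$\Pr[v\text{ ever enters}]\le2\eta+\frac{t_0e^\epsilon}{d-k}.$$
Let $d\to\infty$ and then $\eta\to0$. ∎
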